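\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{assume}{Assumption}[subsection]
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}{Lemma}[subsection]
\newtheorem{prop}{Proposition}[subsection]

\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}

\allowdisplaybreaks

\begin{document}

\title{{\bf A short proof of the limit theorems for the initial-noise-adjusted SIML estimator}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Okamoto recently proved consistency and stable asymptotic normality for a sine-based separating information maximum likelihood (SIML) estimator of integrated covariance, and for its bias-corrected versions. We give a short, self-contained proof of these theorems that uses neither Malliavin calculus nor a martingale limit theorem. One $L^2$ estimate reduces the problem to deterministic step coefficients, for which the signal part of the estimator is a Gaussian quadratic form. The drift and diffusion coefficients need only be progressively measurable and belong to $L^4(\Omega\times[0,1])$.
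\end{abstract}

\section{Introduction}

\subsection{Integrated covariance under microstructure noise}

Let $W$ be a $d$-dimensional Wiener process on a filtered probability space $(\Omega,\mathcal F,\mathbb P,\{\mathcal F_t\}_{0\le t\le1})$ satisfying the usual conditions, and let
\begin{equation}\label{eq:model}
X_t=X_0+\int_0^t b(s)\,ds+\int_0^t\sigma(s)\,dW_s
\end{equation}
be an It\^o process in $\mathbb R^J$. The quantity to be estimated is $\int_0^1\Sigma(s)\,ds$, where $\Sigma=\sigma\sigma^\top$. The data are
\[
Y_{t_k}=X_{t_k}+v_k,\qquad k=0,1,\dots,n,
\]
where $(v_k)$ is microstructure noise. The noise makes the realized covariance inconsistent. For parametric models, Gloter and Jacod \cite{GJ} showed that it lowers the optimal rate to $n^{-1/4}$. Xiu \cite{Xiu} obtained this rate under stochastic volatility with a quasi-likelihood estimator.

\subsection{The SIML estimator and the existing proofs}

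The SIML estimator of Kunitomo and Sato \cite{KS,KSK} averages the squares of the first $m_n$ discrete cosine coefficients of the increments $\Delta Y_k=Y_{t_k}-Y_{t_{k-1}}$. Kunitomo and Kurisu \cite{KK} study it for It\^o semimartingales, and it is closely related to the Fourier estimator of Malliavin and Mancino \cite{MM}. Akahori, Namba and Watanabe \cite{ANW24} observed that its consistency can fail when $v_0\ne0$. They proposed the \emph{initial-noise-adjusted SIML estimator}
\begin{equation}\label{eq:estimator}
\hat V_n=\frac1{m_n}\sum_{\ell=1}^{m_n}z_\ell z_\ell^\top,
\qquad
z_\ell=\sqrt2\sum_{k=1}^n\sin\Big(\frac{\pi\ell k}{n+1}\Big)\Delta Y_k .
\end{equation}
For equidistant sampling and $m_n\to\infty$, Okamoto \cite{O} proved the following.
\begin{enumerate}[{\bf (a)}]
\item $\hat V_n$ is $L^2$-consistent if $m_n=o(n^{1/2})$.
\item Each entry of $\sqrt{m_n}\,(\hat V_n-\int_0^1\Sigma\,ds)$ converges stably to a centered mixed normal law if $m_n=o(n^{2/5})$. In the absence of noise, $m_n=o(n^{2/3})$ suffices.
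\item After an oracle or a feasible correction of the noise bias, consistency holds for $m_n=o(n^{2/3})$ and the stable limit holds for $m_n=o(n^{1/2})$.
\end{enumerate}
The stable limits are the main results of \cite{O}. They are proved in the Brownian filtration, for a continuous and Malliavin differentiable $\sigma$, assuming moments of all orders for the suprema of $b$, $\sigma$ and the derivative of $\sigma$.

That proof follows the scheme of Cl\'ement and Gloter \cite{CG} for the Fourier estimator, which was adapted to the noiseless SIML estimator in \cite{ANW23}. The error is split into a martingale, three kinds of drift remainder and a diagonal term. Malliavin duality controls the bracket of the martingale and its covariation with $W$. Martingale representation and Jacod's stable limit theorem \cite{Jacod} then give the result.

\subsection{An alternative argument}

We prove (a)--(c) with one condition on the coefficients,
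\[
\E\int_0^1\big(|b(s)|^4+|\sigma(s)|^4\big)\,ds<\infty .
\]
The stable limit for the signal comes from three observations.
\begin{enumerate}[(i)]
\item The normalized error depends continuously on $(b,\sigma)\in L^4$, uniformly in $n$. This follows from the same estimate that gives consistency. It is therefore enough to treat a dense class of coefficients.
\item Step processes with finitely many possible paths form such a class. The event that a given path occurs can be absorbed into the test variable of stable convergence. It is therefore enough to treat deterministic step functions.
\item For these the error is a Gaussian quadratic form, and Lyapunov's theorem gives its limit law. This law does not depend on the drift, so the Cameron--Martin theorem makes the convergence stable.
\end{enumerate}
Thus no bracket, covariation or drift remainder has to be analysed asymptotically for random coefficients.

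The ingredients have precedents. Passing to random integrands in a stable limit theorem by step approximation is classical; see Rootz\'en \cite{Rootzen} and Corcuera, Nualart and Podolskij \cite{CNP}. Coefficients are also frozen by Altmeyer and Bibinger \cite{AB} for spectral estimators, and by Bell, Bola\~nos and Nualart \cite{BBN} for It\^o integrals with singular kernels. The link between stability and changes of measure goes back to R\'enyi \cite{Renyi}; see also \cite{AE}, and \cite{MZ} for its use in removing a drift. Lemma \ref{lem:signal} is a bilinear $L^4$ form of the consistency estimates in \cite[Lemma 2.4]{ANW23} and \cite{O}. The sine diagonalization is in \cite{ANW24}. Kernel concentration, the noise bounds and the bias correction are in \cite{O}, and we prove what we need of them in shortened form. What is new here is the reduction (i)--(iii) for this estimator, and the weaker hypotheses it allows.

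\subsection{Organization of the paper}

Section 2 contains the assumptions and the $L^2$ estimates, from which consistency follows. Section 3 proves asymptotic normality. Section 4 treats the corrected estimators, and Section 5 sums up.

\section{Consistency}

\subsection{Sampling convention and assumptions}

As in \cite{O}, we take $t_k=k/(n+1)$ for $0\le k\le n+1$, with no observation at $t_{n+1}=1$. We write $m=m_n$, always with $1\le m\le n$, and sums over $\ell$ run from $1$ to $m$. The Euclidean norm of a vector or matrix is $|\cdot|$, and the norm of $L^p(\mathbb P)$ is $\|\cdot\|_p$. Constants $C$ never depend on $n$ or $m$.

For a process $X$ of the form \eqref{eq:model}, in any dimension and with progressively measurable coefficients, put
\[
\theta_X=(b,\sigma),\qquad
\|X\|_*=\Big(\E\int_0^1|\theta_X(s)|^4ds\Big)^{1/4}.
\]
The following assumption is in force throughout. It is implied by the assumptions of \cite[Section 2.1]{O}.

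\begin{assume}\label{ass}
We have $\|X\|_*<\infty$. The vectors $v_0,v_1,\dots$ are i.i.d., centered and independent of $\mathcal F_1$, and $\E|v_0|^4<\infty$. Their covariance matrix is denoted by $\nu$.
\end{assume}

Let $H$ be a locally bounded predictable real process. Cauchy--Schwarz for the drift and the Burkholder--Davis--Gundy inequality for the martingale part give
\begin{equation}\label{eq:bdg}
\E\Big|\int_0^1H\,dX\Big|^p\le C\,\E\Big(\int_0^1H^2|\theta_X|^2ds\Big)^{p/2},\qquad p=2,4 .
\end{equation}

Let $q_n(s)=\lceil(n+1)s\rceil/(n+1)$ and $e_\ell(s)=\sqrt2\sin(\pi\ell q_n(s))$. The function $e_\ell$ vanishes at $0$ and on $(t_n,1]$. Summing the noise by parts, we get $z_\ell=\xi_\ell+\eta_\ell$, where
\[
\xi_\ell=\int_0^1e_\ell\,dX,\qquad
\eta_\ell=\sum_{k=0}^nc_{\ell k}v_k,\qquad
c_{\ell k}=e_\ell(t_k)-e_\ell(t_{k+1}).
\]
The signal part of the estimator and its normalized error are
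\[
S_n=\frac1m\sum_\ell\xi_\ell\xi_\ell^\top,\qquad
R_n(X)=\sqrt m\,\Big(S_n-\int_0^1\Sigma\,ds\Big).
\]

\subsection{Discrete orthogonality}

Put $a_\ell=4(n+1)\sin^2\frac{\pi\ell}{2(n+1)}$ and
\[
K_n(s,u)=\frac1{\sqrt m}\sum_\ell e_\ell(s)e_\ell(u),\qquad
\delta_n(s)=\frac1{\sqrt m}\sum_\ell\big(e_\ell(s)^2-1\big).
\]

\begin{lemma}\label{lem:orth}
For $1\le\ell,\ell'\le n$,
\begin{equation}\label{eq:orth}
\int_0^1e_\ell e_{\ell'}\,ds=\one_{\{\ell=\ell'\}},\qquad
\sum_{k=0}^nc_{\ell k}c_{\ell'k}=a_\ell\one_{\{\ell=\ell'\}}.
\end{equation}
Moreover,
\begin{equation}\label{eq:row}
\int_0^1K_n(s,u)^2du=1+\frac{\delta_n(s)}{\sqrt m}\le2,\qquad
\int_0^1\delta_n(s)^2ds\le1 .
\end{equation}
\end{lemma}

\begin{proof}
For an integer $p$, the integral $\int_0^1\cos(2\pi pq_n(s))\,ds$ is the real part of an average of roots of unity. It equals $1$ if $n+1$ divides $p$, and $0$ otherwise. Since $e_\ell^2-1=-\cos(2\pi\ell q_n)$, this gives $\int_0^1e_\ell^2\,ds=1$ and
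\[
\int_0^1\delta_n^2\,ds=\frac1{2m}\sum_{\ell,\ell'}\big(\one_{\{\ell=\ell'\}}+\one_{\{\ell+\ell'=n+1\}}\big)\le1 .
\]
The addition formula for the sine gives
\begin{equation}\label{eq:eigen}
2e_\ell(t_k)-e_\ell(t_{k-1})-e_\ell(t_{k+1})=\frac{a_\ell}{n+1}\,e_\ell(t_k),\qquad1\le k\le n .
\end{equation}
So the vectors $(e_\ell(t_k))_{k=1}^n$ are eigenvectors of a symmetric matrix with distinct eigenvalues, and hence are orthogonal. This proves the first identity in \eqref{eq:orth}. For the second, multiply \eqref{eq:eigen} by $e_{\ell'}(t_k)$ and sum by parts. Finally, orthonormality gives $\int_0^1K_n(s,u)^2du=m^{-1}\sum_\ell e_\ell(s)^2\le2$.
\end{proof}

\subsection{A uniform bound for the signal part}

The entries of $R_n(X)$ are $R_n(X^j,X^{j'})$, where for real It\^o processes $U,U'$ we define the bilinear form
\[
R_n(U,U')=\frac1{\sqrt m}\sum_\ell\int_0^1e_\ell\,dU\int_0^1e_\ell\,dU'-\sqrt m\,\langle U,U'\rangle_1 .
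\]

\begin{lemma}\label{lem:signal}
There is an absolute constant $C$ such that
\[
\|R_n(U,U')\|_2\le C\|U\|_*\|U'\|_* .
\]
Consequently, for $J$-dimensional It\^o processes $X,X'$ with $\|X\|_*,\|X'\|_*<\infty$, we have $\|R_n(X)\|_2\le C\|X\|_*^2$ and
\begin{equation}\label{eq:lip}
\|R_n(X)-R_n(X')\|_2\le C\|X-X'\|_*\big(\|X\|_*+\|X'\|_*\big),
\end{equation}
with $C$ depending only on $J$.
\end{lemma}

\begin{proof}
Consider the predictable process
\[
Z_s=\frac1{\sqrt m}\sum_\ell e_\ell(s)\int_0^se_\ell\,dU=\int_0^sK_n(s,u)\,dU_u ,
\]
and define $Z'$ from $U'$ in the same way. By It\^o's product rule,
\begin{equation}\label{eq:ito}
R_n(U,U')=\int_0^1Z\,dU'+\int_0^1Z'\,dU+\int_0^1\delta_n\,d\langle U,U'\rangle .
\end{equation}
By \eqref{eq:bdg}, Cauchy--Schwarz and \eqref{eq:row},
\[
\E Z_s^4\le C\,\E\Big(\int_0^1K_n(s,u)^2|\theta_U(u)|^2du\Big)^2
\le2C\int_0^1K_n(s,u)^2\,\E|\theta_U(u)|^4du .
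\]
Integrating in $s$ and using \eqref{eq:row} with the symmetry of $K_n$, we get $\E\int_0^1Z_s^4ds\le4C\|U\|_*^4$. Hence
\[
\E\Big|\int_0^1Z\,dU'\Big|^2\le C\,\E\int_0^1Z^2|\theta_{U'}|^2ds\le C\|U\|_*^2\|U'\|_*^2 .
\]
The second term of \eqref{eq:ito} is symmetric to the first. Since $\int_0^1\delta_n^2\,ds\le1$, the third has second moment at most $\E\int_0^1|\theta_U|^2|\theta_{U'}|^2ds\le\|U\|_*^2\|U'\|_*^2$. The remaining assertions follow by bilinearity.
\end{proof}

\subsection{Pure noise and cross terms}

Set
\[
\rho_n=\frac{m^2}n,\qquad\beta_n=\frac1m\sum_\ell a_\ell .
\]
Since $|\sin x|\le|x|$, we have $a_\ell\le\pi^2\rho_n$ for $\ell\le m$, and so $\beta_n\le\pi^2\rho_n$.

\begin{lemma}\label{lem:noise}
We have $\sqrt m\,\|\hat V_n-\beta_n\nu-S_n\|_2\le C(\sqrt{\rho_n}+\rho_n)$.
\end{lemma}

\begin{proof}
By \eqref{eq:orth}, $\E[\eta_\ell\eta_{\ell'}^\top]=a_\ell\nu\one_{\{\ell=\ell'\}}$. The $(j,j')$ entry of $m(\hat V_n-\beta_n\nu-S_n)$ is therefore
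\[
\sum_\ell\xi_\ell^j\eta_\ell^{j'}+\sum_\ell\eta_\ell^j\xi_\ell^{j'}+(N-\E N),
\qquad N=\sum_\ell\eta_\ell^j\eta_\ell^{j'} .
\]
The signal and the noise are independent, and $\E|\xi_\ell|^2\le C$ by \eqref{eq:bdg}. Thus
\[
\E\Big(\sum_\ell\xi_\ell^j\eta_\ell^{j'}\Big)^2=\nu^{j',j'}\sum_\ell a_\ell\,\E(\xi_\ell^j)^2\le Cm\rho_n ,
\]
and the same bound holds for the second sum.

Next, $N=\sum_{k,h}w_{kh}v_k^jv_h^{j'}$ with $w_{kh}=\sum_\ell c_{\ell k}c_{\ell h}$. Two summands with different index sets $\{k,h\}$ are uncorrelated, because either they are independent or some index occurs exactly once in their product. Each index set belongs to at most two summands. Hence, by \eqref{eq:orth},
\[
\operatorname{Var}N\le2\,\E|v_0|^4\sum_{k,h}w_{kh}^2=2\,\E|v_0|^4\sum_\ell a_\ell^2\le Cm\rho_n^2 .\qedhere
\]
\end{proof}

\begin{theorem}[Consistency]\label{thm:cons}
If $m_n\to\infty$ and $m_n=o(n^{1/2})$, then $\hat V_n\to\int_0^1\Sigma\,ds$ in $L^2$.
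\end{theorem}

\begin{proof}
Here $\rho_n\to0$. Lemmas \ref{lem:signal} and \ref{lem:noise} bound the $L^2$ error by $Cm^{-1/2}+\beta_n|\nu|$, which tends to zero.
\end{proof}

\section{Asymptotic normality}

\subsection{The signal limit}

For a real symmetric $J\times J$ matrix $A$, put
\[
\mathcal V_A(X)=2\int_0^1\tr(A\Sigma A\Sigma)\,ds=2\int_0^1|\sigma^\top A\sigma|^2ds .
\]
For random symmetric matrices $Q_n$, we write $Q_n\xrightarrow{st.}\mathcal{MN}(0,\mathcal V)$ if
\begin{equation}\label{eq:stable}
\E\big[Fe^{i\tr(AQ_n)}\big]\longrightarrow\E\big[Fe^{-\mathcal V_A(X)/2}\big]
\end{equation}
for every such $A$ and every bounded $\mathcal F$-measurable $F$. This is the characteristic-function form of stable convergence to a conditionally centered Gaussian matrix. It is relative to all of $\mathcal F$, so $F$ may depend on the noise. It is unaffected by adding to $Q_n$ a term that tends to zero in probability.

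Choose $A$ so that $\tr(AQ)=tQ^{j,j'}$ for symmetric $Q$, with $t\in\mathbb R$. Then \eqref{eq:stable} gives the entrywise form used in \cite{O}:
\[
Q_n^{j,j'}\xrightarrow{st.}\mathcal{MN}\Big(0,\int_0^1\big\{\Sigma^{j,j}\Sigma^{j',j'}+(\Sigma^{j,j'})^2\big\}\,ds\Big).
\]

\begin{theorem}[Signal stable limit]\label{thm:signal}
If $\|X\|_*<\infty$, $m_n\le n$ and $m_n\to\infty$, then $R_n(X)\xrightarrow{st.}\mathcal{MN}(0,\mathcal V)$.
\end{theorem}

The proof occupies the next three subsections. A \emph{step function} is deterministic, has finitely many steps, and does not depend on $n$. Besides Lyapunov's central limit theorem for independent summands, we use two textbook facts; see \cite[Chapters IV, V and VIII]{RY}.
\begin{itemize}
\item[(F1)] For an $\mathbb R^d$-valued step function $h$, let
\[
\mathcal E_h=\exp\Big(\int_0^1h^\top dW-\frac12\int_0^1|h|^2ds\Big).
\]
Under the probability $\mathcal E_h\cdot\mathbb P$, the process $W-\int_0^\cdot h\,ds$ is a Wiener process (Cameron--Martin). The linear span of the $\mathcal E_h$ is dense in the space of square-integrable functionals of $W$.
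\item[(F2)] Call a process \emph{elementary} if it is a finite sum $\sum_r\gamma_r\one_{B_r}\one_{(s_r,u_r]}$ with constant matrices $\gamma_r$ and events $B_r\in\mathcal F_{s_r}$. Elementary processes are dense among the progressively measurable processes in $L^4(\Omega\times[0,1])$. Indeed, each of the latter agrees almost everywhere with a predictable process, and the sets $B\times(s,u]$ with $B\in\mathcal F_s$ form a semiring generating the predictable $\sigma$-field on $\Omega\times(0,1]$.
\end{itemize}

\subsection{Concentration of the kernel}

\begin{lemma}\label{lem:conc}
If $m\to\infty$, then $\int_0^1|\delta_n|\,ds\to0$, and for all step functions $f,g$,
\[
\int_0^1\!\!\int_0^1K_n(s,u)^2f(s)g(u)\,du\,ds\longrightarrow\int_0^1f(s)g(s)\,ds .
\]
\end{lemma}

\begin{proof}
Let $D_m(x)=m^{-1/2}\sum_\ell\cos(\pi\ell x)$. Summing a geometric series gives $|D_m(x)|\le m^{-1/2}|\sin(\pi x/2)|^{-1}$. So $D_m\to0$ uniformly on compact subsets of $\mathbb R\setminus2\mathbb Z$. We have $\delta_n(s)=-D_m(2q_n(s))$ and
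\[
K_n(s,u)=D_m\big(q_n(s)-q_n(u)\big)-D_m\big(q_n(s)+q_n(u)\big),
\]
and $q_n$ tends uniformly to the identity. Hence, for fixed $s\in(0,1)$ and $\varepsilon>0$,
\[
\delta_n(s)\to0,\qquad\sup_{u:\,|u-s|\ge\varepsilon}|K_n(s,u)|\to0 .
\]
The $\delta_n$ are uniformly integrable by \eqref{eq:row}, which proves the first claim. If $g$ is constant near $s$, then \eqref{eq:row} also gives
\[
\int_0^1K_n(s,u)^2g(u)\,du-g(s)
=\frac{\delta_n(s)g(s)}{\sqrt m}+\int_0^1K_n(s,u)^2\{g(u)-g(s)\}\,du\longrightarrow0 .
\]
The left-hand side is bounded by $3\sup|g|$, so the second claim follows by dominated convergence.
\end{proof}

\subsection{Deterministic step coefficients}

\begin{lemma}\label{lem:gauss}
Theorem \ref{thm:signal} holds when $b$ and $\sigma$ are step functions.
\end{lemma}

\begin{proof}
Fix $A$. The number $\mathcal V_A=\mathcal V_A(X)$ is deterministic and does not depend on $b$.

\emph{Convergence in law.} The vector $(\xi_1,\dots,\xi_m)\in\mathbb R^{mJ}$ is Gaussian. Write it as $\mu+\zeta$, where $\zeta$ is centered with covariance matrix $T$. In block notation,
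\[
\mu_\ell=\int_0^1e_\ell\,b\,ds,\qquad T_{\ell\ell'}=\int_0^1e_\ell e_{\ell'}\Sigma\,ds .
\]
Since the $e_\ell$ are orthonormal and $\sigma$ is bounded,
\begin{equation}\label{eq:bessel}
|\mu|^2\le\int_0^1|b|^2ds,\qquad
x^\top Tx=\int_0^1\Big|\sigma^\top\sum_\ell e_\ell x_\ell\Big|^2ds\le C|x|^2\quad(x\in\mathbb R^{mJ}).
\end{equation}
With $\mathbf A=\operatorname{diag}(A,\dots,A)$, we have
\[
\tr(AR_n(X))=\frac{\zeta^\top\mathbf A\zeta-\E[\zeta^\top\mathbf A\zeta]}{\sqrt m}
+\frac{2\mu^\top\mathbf A\zeta+\mu^\top\mathbf A\mu}{\sqrt m}
+\int_0^1\delta_n\tr(A\Sigma)\,ds .
\]
The second term is $O(m^{-1/2})$ in $L^2$ by \eqref{eq:bessel}. The third tends to zero by Lemma \ref{lem:conc}. The first has the law of $\sum_r\lambda_r(g_r^2-1)$, where the $g_r$ are independent standard normal variables and the $\lambda_r$ are the eigenvalues of $m^{-1/2}T^{1/2}\mathbf AT^{1/2}$. Its variance is
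\begin{align*}
2\sum_r\lambda_r^2
&=\frac2m\sum_{\ell,\ell'}\tr(AT_{\ell\ell'}AT_{\ell'\ell})\\
&=2\int_0^1\!\!\int_0^1K_n(s,u)^2\tr\big(A\Sigma(s)A\Sigma(u)\big)\,du\,ds\longrightarrow\mathcal V_A ,
\end{align*}
by Lemma \ref{lem:conc} applied to the entries of $A\Sigma$. Also $\max_r|\lambda_r|\le Cm^{-1/2}$ by \eqref{eq:bessel}, so $\sum_r\lambda_r^4\to0$. Lyapunov's theorem, or Chebyshev's inequality if $\mathcal V_A=0$, now gives
\begin{equation}\label{eq:law}
\E\big[e^{i\tr(AR_n(X))}\big]\longrightarrow e^{-\mathcal V_A/2}.
\end{equation}

\emph{Stability.} By (F1), under $\mathcal E_h\cdot\mathbb P$ the process $X$ has the step coefficients $(b+\sigma h,\sigma)$. So \eqref{eq:law} holds under this measure, with the same limit. In other words,
\[
\E\big[Fe^{i\tr(AR_n(X))}\big]\longrightarrow\E[F]\,e^{-\mathcal V_A/2}
\]
for $F=\mathcal E_h$. Both sides are linear in $F$ and bounded by $\|F\|_2$. By (F1), the convergence extends to every square-integrable functional $F$ of $W$. Since $R_n(X)$ is itself a functional of $W$, any bounded $\mathcal F$-measurable $F$ may be replaced by $\E[F\mid W]$. This proves \eqref{eq:stable}.
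\end{proof}

\subsection{Completion of the proof and the limit for noisy data}

\begin{proof}[Proof of Theorem \ref{thm:signal}]
Fix $A$ and a random variable $F$ with $|F|\le1$.

Suppose first that $\theta_X=\sum_r\gamma_r\one_{B_r}\one_{(s_r,u_r]}$ is elementary. The events $B_r$ generate a finite partition of $\Omega$. On each cell $G$, the process $\theta_X$ equals a single step function. Let $X^G$ be the It\^o process, defined on all of $\Omega$, that has this step function as its coefficient. Integrals of elementary processes are pathwise finite sums, so $X$ and $X^G$ have the same increments on $G$. Thus $R_n(X)=R_n(X^G)$ and $\mathcal V_A(X)=\mathcal V_A(X^G)$ on $G$. Lemma \ref{lem:gauss}, with the test variables $F\one_G$, gives
\begin{align*}
\E\big[Fe^{i\tr(AR_n(X))}\big]
&=\sum_G\E\big[F\one_Ge^{i\tr(AR_n(X^G))}\big]\\
&\longrightarrow\sum_G\E\big[F\one_Ge^{-\mathcal V_A(X^G)/2}\big]
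=\E\big[Fe^{-\mathcal V_A(X)/2}\big].
\end{align*}

For general $X$ and $\varepsilon\in(0,1)$, use (F2) to choose $X'$ with $\theta_{X'}$ elementary and $\|X-X'\|_*\le\varepsilon$. The integrand of $\mathcal V_A$ is a homogeneous quartic polynomial in $\sigma$, so H\"older's inequality gives
\[
\|\mathcal V_A(X)-\mathcal V_A(X')\|_1\le C\|X-X'\|_*\big(\|X\|_*+\|X'\|_*\big)^3 .
\]
Combining this with \eqref{eq:lip} and the result for $X'$, we obtain
\begin{align*}
&\limsup_{n\to\infty}\Big|\E\big[Fe^{i\tr(AR_n(X))}\big]-\E\big[Fe^{-\mathcal V_A(X)/2}\big]\Big|\\
&\qquad\le|A|\sup_n\|R_n(X)-R_n(X')\|_2+\|\mathcal V_A(X)-\mathcal V_A(X')\|_1\le C\varepsilon ,
\end{align*}
where $C$ depends only on $J$, $A$ and $\|X\|_*$. Let $\varepsilon\downarrow0$.
\end{proof}

\begin{theorem}[Asymptotic normality]\label{thm:clt}
Under Assumption \ref{ass}, if $m_n\to\infty$ and $m_n=o(n^{2/5})$, then
\[
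\sqrt{m_n}\,\Big(\hat V_n-\int_0^1\Sigma\,ds\Big)\xrightarrow{st.}\mathcal{MN}(0,\mathcal V).
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:noise} and the bound $\beta_n\le\pi^2\rho_n$,
\[
\sqrt m\,\|\hat V_n-S_n\|_2\le C\big(\sqrt{\rho_n}+\sqrt m\,\rho_n\big).
\]
This tends to zero because $\sqrt m\,\rho_n=m^{5/2}/n\to0$. Apply Theorem \ref{thm:signal}.
\end{proof}

\section{Feasible bias correction}

\subsection{Estimating the noise covariance}

Following \cite{O}, let $\hat\nu_n=(2n)^{-1}\sum_{k=1}^n\Delta Y_k\Delta Y_k^\top$.

\begin{prop}\label{prop:nu}
We have $\|\hat\nu_n-\nu\|_2\le Cn^{-1/2}$.
\end{prop}

\begin{proof}
Write $\Delta Y_k=\Delta X_k+\Delta v_k$ and $\tilde\nu_n=(2n)^{-1}\sum_k\Delta v_k\Delta v_k^\top$. The matrices $\Delta v_k\Delta v_k^\top$ are $1$-dependent, with mean $2\nu$ and bounded second moments. Hence $\|\tilde\nu_n-\nu\|_2\le Cn^{-1/2}$.

By \eqref{eq:bdg} and Cauchy--Schwarz, $\E|\Delta X_k|^4\le Cn^{-1}\E\int_{t_{k-1}}^{t_k}|\theta_X|^4ds$. So the bound $n^{-1}\sum_k\|\Delta X_k\|_4^p\le Cn^{-p/2}$ holds for $p=4$, and then for $p=1,2$ by Jensen's inequality. Therefore
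\[
\|\hat\nu_n-\tilde\nu_n\|_2\le\frac1{2n}\sum_{k=1}^n\big(\|\Delta X_k\|_4^2+2\|\Delta X_k\|_4\|\Delta v_k\|_4\big)\le Cn^{-1/2}.\qedhere
\]
\end{proof}

\subsection{Limit theorems for the corrected estimators}

The oracle and feasible estimators of \cite{O} are
\[
\hat V_n^{\rm or}=\hat V_n-\beta_n\nu,\qquad\hat V_n^{\rm bc}=\hat V_n-\beta_n\hat\nu_n .
\]

\begin{theorem}[Corrected consistency and stable limit]\label{thm:bc}
Let Assumption \ref{ass} hold, let $m_n\to\infty$, and let $\tilde V_n$ be either $\hat V_n^{\rm or}$ or $\hat V_n^{\rm bc}$.
\begin{enumerate}[(i)]
\item If $m_n=o(n^{2/3})$, then $\tilde V_n\to\int_0^1\Sigma\,ds$ in $L^2$.
\item If $m_n=o(n^{1/2})$, then $\sqrt{m_n}\,\big(\tilde V_n-\int_0^1\Sigma\,ds\big)\xrightarrow{st.}\mathcal{MN}(0,\mathcal V)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $m\le n$, Proposition \ref{prop:nu} gives $\sqrt m\,\beta_n\|\hat\nu_n-\nu\|_2\le C\rho_n$. By Lemma \ref{lem:noise}, both estimators therefore satisfy
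\[
\sqrt m\,\|\tilde V_n-S_n\|_2\le C(\sqrt{\rho_n}+\rho_n).
\]
Together with Lemma \ref{lem:signal}, this yields
\[
\Big\|\tilde V_n-\int_0^1\Sigma\,ds\Big\|_2\le C\Big(\frac1{\sqrt m}+\sqrt{\frac mn}+\frac{m^{3/2}}n\Big),
\]
which proves (i). In case (ii) we have $\rho_n\to0$, and Theorem \ref{thm:signal} gives the limit.
\end{proof}

\section{Conclusion}

Theorems \ref{thm:cons}, \ref{thm:signal}, \ref{thm:clt} and \ref{thm:bc} contain all five theorems of \cite{O}, with the same asymptotic variance and, for noisy data, the same bandwidth ranges. The passage from Gaussian to general signals rests on Lemma \ref{lem:signal}, which is already needed for consistency. As a result, Malliavin regularity, continuity of $\sigma$, moments above the fourth and the Brownian filtration can all be dropped. The convergence is joint in the matrix entries, and the signal limit holds for every $m_n\to\infty$ with $m_n\le n$. Like \cite{O}, this paper does not treat the limit law for noisy data at the critical bandwidth $m_n\asymp\sqrt n$.

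\end{document}
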